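\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A reflection proof for the bootstrap CUSUM test of linear relations between time-varying variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} We give an elementary proof of the asymptotic results of Hirukawa and Ra\"{\i}ssi (2020) on a cumulative sum (CUSUM) test for linear relations between time-varying variances. The null limit, the validity of the wild bootstrap and the consistency of the test are obtained under the original assumptions. By changing the signs of the summands after a first passage time, we express the law of the CUSUM statistic through two ordinary sums. A one-dimensional central limit argument then replaces the functional limit theory, for the statistic and for its bootstrap version.

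\vspace*{.4cm}\noindent{\em Keywords:} Time-varying variance; VAR models; CUSUM tests; wild bootstrap; reflection principle.

\vspace*{.4cm}\noindent{\em JEL codes:} C12; C32.

\section{Introduction}

Many macroeconomic series have a variance that changes over time (see Sensier and van Dijk (2004)). Hirukawa and Ra\"{\i}ssi (2020) proposed to test whether two such variances are linearly related, using a CUSUM of squared vector autoregressive (VAR) residuals and the wild bootstrap of Wu (1986). Their analysis rests on weak convergence of processes. The null limit is deduced from the theorem of Hansen (1992) on convergence to stochastic integrals, and for the bootstrap limit the reader is referred to the proof of Lemma A.5 of Cavaliere, Rahbek and Taylor (2010). Consistency draws on further results of Davidson (1994) and Phillips and Xu (2006). One may instead invoke the invariance principle of Prokhorov (1956) or the embedding of Skorokhod (1965), but the main work then lies in the theorem invoked.

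In this paper we show that none of these results is needed. Consider a sum of small independent centered terms, and reverse the signs of all the terms that follow its first exit from $[-x,x]$. Up to a negligible event, the indicator that there is no exit is the average of the values of a fixed square wave at the original sum and at the modified sum. Each sign is known before the term that it multiplies, so the usual proof of the central limit theorem applies to both sums. This yields the limit law of the maximum directly. The argument involves no function space, tightness, joint convergence at several dates, embedding or smoothing. It depends on the variances only through their total, which is why it also settles the bootstrap.

The limit law for maxima of partial sums is classical and goes back to Erd\H{o}s and Kac (1946). Other direct derivations are known for the one-sided maximum of iid summands. Teicher (1973) used a sequence of passage times, and Chatterjee (2005) combined a smoothed maximum with Lindeberg's replacement method. Our ingredients are classical too: Andr\'e's reflection principle, the square wave of the method of images (see Feller (1971)), and the central limit theorem of L\'evy (1935) for martingales with non random conditional variances. The closest argument that we know is in Denisov and Wachtel (2026, Proposition 3.3 and Remark 3.4). They apply reflection to non symmetric walks by decomposing according to the passage time and estimating the asymmetry of the remaining sum. Here the reflected sum is treated as a single martingale, which removes both steps. We have not seen this shortcut elsewhere, although so simple a device may have been noticed before.

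The paper is organized as follows. Section \ref{test} presents the model, the test and the two propositions. Section \ref{num} evaluates the limit law numerically. Section \ref{proofs} contains the proofs.

\section{Testing for a linear relation between two variance profiles}
\label{test}

The framework is that of Hirukawa and Ra\"{\i}ssi (2020). We omit the second index $T$ of all triangular arrays. The bivariate observations satisfy
\begin{equation}\label{model}
X_t=\mu_0+\sum_{j=1}^pA_{0j}Z_{t-j}+\Upsilon_t,\qquad Z_t=X_t-\mu_0,\qquad t=1,\dots,T,
\end{equation}
with initial values $Z_0,\dots,Z_{1-p}$ that are $O_p(1)$.\\

\noindent\textbf{Assumption A0: Stability.} The polynomial $\det(I_2-\sum_{j=1}^pA_{0j}z^j)$ has no root with $|z|\le1$.\\

\noindent\textbf{Assumption A1: Heteroscedastic errors.} We have $\Upsilon_t=G(t/T)\epsilon_t$, where:\\
(i) the matrices $G(r)$, $r\in(0,1]$, are deterministic and invertible, and their entries are bounded, non constant and Lipschitz on each of finitely many intervals partitioning $(0,1]$;\\
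(ii) the $\epsilon_t$ are iid with mean zero and covariance $I_2$, and $E\|\epsilon_t\|^{4\nu}<\infty$ for some $\nu>1$.\\

As in the original paper, $\hat\mu$ and $\hat A_j$ denote estimators whose errors are $O_p(T^{-1/2})$ (see Xu (2012) and Patilea and Ra\"{\i}ssi (2012) for examples). The residuals are\footnote{If the initial values are unobserved, the first $p$ residuals may be replaced by any $O_p(1)$ quantities. This changes $p$ terms of Lemma \ref{resid} by $O_p(1)$ and leaves its conclusion intact.}
$$\widehat\Upsilon_t=X_t-\hat\mu-\sum_{j=1}^p\hat A_j(X_{t-j}-\hat\mu).$$
Let $\sigma_1^2(r)$ and $\sigma_2^2(r)$ be the diagonal entries of $G(r)G(r)'$. For given real numbers $a_0$ and $b_0$, put $m(r)=\sigma_2^2(r)-a_0\sigma_1^2(r)-b_0$. The hypotheses are
$$H_0:\ m(r)=0\ \mbox{for all}\ r\in(0,1],\qquad H_1:\ m(r)\ne0\ \mbox{for all}\ r\in[\pi_1,\pi_2],$$
for some $0<\pi_1<\pi_2\le1$. With $Q=\mathrm{diag}(-a_0,1)$, define
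$$\zeta_t=\Upsilon_t'Q\Upsilon_t-b_0,\qquad\hat\zeta_t=\widehat\Upsilon_t'Q\widehat\Upsilon_t-b_0,\qquad S=T^{-1/2}\max_{k\le T}\Big|\sum_{t=1}^k\hat\zeta_t\Big|.$$
The $\zeta_t$ are independent, with mean $m(t/T)$ and variance $\sigma_\zeta^2(t/T)$, where $\sigma_\zeta^2(r)=\mathrm{Var}(\epsilon_1'G(r)'QG(r)\epsilon_1)$. Given a standard Brownian motion $W$, let
$$L(r)=\int_0^r\sigma_\zeta(u)\,dW(u),\qquad V=\int_0^1\sigma_\zeta^2(u)\,du.$$
Convergence in distribution is written $\Rightarrow$. The next two statements are Propositions 2.1 and 2.2 of Hirukawa and Ra\"{\i}ssi (2020).

\begin{proposition}\label{P1}
In model (\ref{model}) with {\bf A0} and {\bf A1}, the hypothesis $H_0$ implies $S\Rightarrow\sup_{r\in(0,1]}|L(r)|$.
\end{proposition}

The limit depends on the unknown variance profile, and the test is calibrated by the wild bootstrap. Let the $\eta_t^{(b)}$ be iid and independent of the data, with mean zero, variance one and a finite third absolute moment. This covers the standard normal multipliers of the original statement, as well as Rademacher multipliers. Set
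$$S^{(b)}=T^{-1/2}\max_{k\le T}\Big|\sum_{t=1}^k\hat\zeta_t\eta_t^{(b)}\Big|,\qquad p_T^B=\frac1B\sum_{b=1}^B\mathbb I(S^{(b)}\ge S).$$
We write $P^*$ and $E^*$ for probability and expectation given the data. The symbol $\Rightarrow_p$ means that the L\'evy distance between the law under $P^*$ and the limit law tends to zero in probability.

\begin{proposition}\label{P2}
In model (\ref{model}) with {\bf A0} and {\bf A1}:
\begin{itemize}
\item[(i)] $H_0$ implies $S^{(b)}\Rightarrow_p\sup_{r\in(0,1]}|L(r)|$;
\item[(ii)] $H_1$ implies $p_T^B\to0$ in probability as $T\to\infty$, whether $B$ is fixed or depends on $T$.
\end{itemize}
\end{proposition}

The case $V=0$ is allowed. Weak convergence of the whole CUSUM process, an intermediate step of the original proof, is not part of these statements, and we neither use nor prove it. On the other hand, we make explicit two points that the original proof leaves implicit. The effect of estimation is bounded uniformly over the partial sums, and $S$ is bounded from below under $H_1$.

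\section{Numerical illustrations}
\label{num}

Lemma \ref{reflect} below gives the limit law in closed form. If $V>0$, integrating the square wave against the normal density recovers the classical series
$$P\Big(\sup_{r\in(0,1]}|L(r)|>x\sqrt V\Big)=4\{\bar\Phi(x)-\bar\Phi(3x)+\bar\Phi(5x)-\cdots\},\qquad x>0,$$
where $\bar\Phi$ is the standard normal tail. The 10\%, 5\% and 1\% critical values are therefore $1.96\sqrt V$, $2.24\sqrt V$ and $2.81\sqrt V$. That the law depends on the variance profile only through $V$ is well known (see Heinrichs and Mies (2026) for a recent use).

For instance, the null design of Hirukawa and Ra\"{\i}ssi (2020) has Gaussian errors with correlation $0.8$, $\sigma_1^2(r)=1+0.4e^r$ and $\sigma_2^2(r)=0.5\,\sigma_1^2(r)$. Then $\sigma_\zeta^2(r)=0.36(1+0.4e^r)^2$, so that $V\approx1.039$, and the bootstrap 5\% critical value converges to about $2.28$. We refer to that paper for Monte Carlo evidence.

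\section{Proofs}
\label{proofs}

Besides elementary facts on real random variables, we use L\'evy's continuity theorem and Kolmogorov's inequality. The latter states that a real square integrable martingale $(U_k)$ satisfies $P(\max_{k\le T}|U_k|\ge y)\le EU_T^2/y^2$ for $y>0$.

Throughout, $q=\min(2\nu,3)\in(2,3]$, $N$ is standard normal, and $C$ denotes constants that do not depend on $t$ or $T$. By {\bf A1} we have $E|\zeta_t|^q\le C$. The functions $m$ and $\sigma_\zeta^2$ are polynomials in the entries of $G$. Hence they are bounded and continuous outside a finite set, and their Riemann sums converge.

\begin{lemma}\label{reflect}
For each $T$, let $\xi_1,\dots,\xi_T$ be independent and centered, with
\begin{equation}\label{lyap}
\sum_{t=1}^TE\xi_t^2\to V,\qquad\sum_{t=1}^TE|\xi_t|^q\to0.
\end{equation}
Let $s_k=\xi_1+\dots+\xi_k$ and $M=\max_{k\le T}|s_k|$. Then for every $x>0$,
\begin{equation}\label{wave}
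P(M\le x)\to Eh(\sqrt VN),\qquad\mbox{where}\quad h(y)=\mathrm{sign}\,\cos\frac{\pi y}{2x},
\end{equation}
and $M\Rightarrow\sup_{r\in(0,1]}|L(r)|$.
\end{lemma}

\noindent{\bf Proof.}\quad{\em Step 1: signs chosen in advance do not affect the central limit theorem.} Let $e_t\in\{-1,1\}$ be a function of $\xi_1,\dots,\xi_{t-1}$. Fix $\lambda\in\mathbb R$, and put $v_t=E\xi_t^2$ and $\phi_t=E\exp(i\lambda\sum_{j\le t}e_j\xi_j)$. For real $y$, both $|e^{iy}-1-iy+y^2/2|$ and $|e^{-y^2/2}-1+y^2/2|$ are at most $\min(y^2,|y|^3)\le|y|^q$. Since $v_t^{q/2}\le E|\xi_t|^q$, we have for either sign
$$|Ee^{\pm i\lambda\xi_t}-e^{-\lambda^2v_t/2}|\le2|\lambda|^qE|\xi_t|^q.$$
By conditioning on $\xi_1,\dots,\xi_{t-1}$, the same bound holds for $|\phi_t-e^{-\lambda^2v_t/2}\phi_{t-1}|$. Iterating from $\phi_0=1$ and using (\ref{lyap}) gives $\phi_T\to e^{-\lambda^2V/2}$. Hence $\sum_{t\le T}e_t\xi_t\Rightarrow\sqrt VN$.

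\medskip
{\em Step 2: reflection.} Take $e_t=1$ if $|s_k|\le x$ for all $k<t$, and $e_t=-1$ otherwise. Put $\tilde s=\sum_{t\le T}e_t\xi_t$ and $\Delta=\max_{t\le T}|\xi_t|$. The function $h$ equals $1$ on $(-x,x)$, jumps only on the set $J$ of odd multiples of $x$, and satisfies $h(2c-y)=-h(y)$ for $c=\pm x$. We claim that
\begin{equation}\label{key}
\mathbb I(M\le x)=\frac{h(s_T)+h(\tilde s)}2\qquad\mbox{whenever}\quad\mathrm{dist}(s_T,J)>2\Delta.
\end{equation}
If $M\le x$, then $\tilde s=s_T\in(-x,x)$ and both sides equal one. If $M>x$, let $\tau$ be the first $k$ with $|s_k|>x$. Then $\tilde s=2s_\tau-s_T$, and $|s_\tau-c|\le\Delta$ for $c=x$ or $c=-x$. Thus $2c-\tilde s$ lies within $2\Delta$ of $s_T$, and no jump of $h$ separates these two points. So $h(s_T)=h(2c-\tilde s)=-h(\tilde s)$, and both sides vanish.

By Step 1, each of $s_T$ and $\tilde s$ converges in distribution to $\sqrt VN$, which almost surely avoids the closed set $J$, even if $V=0$. Therefore $Eh(s_T)$ and $Eh(\tilde s)$ both tend to $Eh(\sqrt VN)$. Moreover $E\Delta^q\le\sum_tE|\xi_t|^q\to0$, so that
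$$\mathrm{dist}(s_T,J)-2\Delta\Rightarrow\mathrm{dist}(\sqrt VN,J)>0.$$
The condition in (\ref{key}) thus holds with probability tending to one. Both sides of (\ref{key}) are bounded, and taking expectations gives (\ref{wave}).

\medskip
{\em Step 3: the limit.} The increments $L(t/T)-L((t-1)/T)$ are independent centered normal variables, whose variances are at most $C/T$ and add up to $V$. They therefore satisfy (\ref{lyap}). For this array $M\to\sup_r|L(r)|$ almost surely, because $L$ has continuous paths. Hence the limit in (\ref{wave}), which is the same for all arrays, equals $P(\sup_r|L(r)|\le x)$ at every positive continuity point $x$ of this distribution function. As $M\ge0$, the last assertion follows.\hfill$\square$

\begin{lemma}\label{resid}
Whether or not $H_0$ holds, the differences $d_t=\hat\zeta_t-\zeta_t$ satisfy
$$\max_{k\le T}\Big|\sum_{t=1}^kd_t\Big|=O_p(1),\qquad\sum_{t=1}^Td_t^2=O_p(1).$$
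\end{lemma}

\noindent{\bf Proof.}\quad Let $Y_t=(1,Z_{t-1}',\dots,Z_{t-p}')'$. We first check that
\begin{equation}\label{bounds}
\max_{k\le T}\Big\|\sum_{t=1}^kY_t\Upsilon_t'\Big\|=O_p(T^{1/2}),\qquad\sum_{t=1}^T(1+\|\Upsilon_t\|^2)\|Y_t\|^2=O_p(T).
\end{equation}
By {\bf A0}, the $j$th power of the companion matrix of the VAR has norm at most $C\rho^j$ for some $\rho<1$. If the initial values are zero, $Y_t$ is therefore a function of $\epsilon_1,\dots,\epsilon_{t-1}$ with $E\|Y_t\|^2\le C$. The $Y_t\Upsilon_t'$ are then martingale differences with bounded second moments, and (\ref{bounds}) follows from Kolmogorov's inequality, applied entrywise, and Markov's inequality. General initial values add to $Y_t$ a vector of norm at most $\rho^tK$, where $K=O_p(1)$ does not depend on $t$. This preserves (\ref{bounds}), since $\sum_t\rho^t(1+\|\Upsilon_t\|^2)$ has bounded expectation.

Now $\widehat\Upsilon_t=\Upsilon_t+DY_t$, where
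$$D=\Big[\big(I_2-{\textstyle\sum_j}\hat A_j\big)(\mu_0-\hat\mu):A_{01}-\hat A_1:\dots:A_{0p}-\hat A_p\Big]=O_p(T^{-1/2}).$$
Thus $d_t=\alpha_t+\beta_t$, with $\alpha_t=2\,\mathrm{tr}(QDY_t\Upsilon_t')$ and $\beta_t=(DY_t)'Q(DY_t)$. By (\ref{bounds}), the quantities $\max_k|\sum_{t\le k}\alpha_t|$, $\sum_t\alpha_t^2$ and $\sum_t|\beta_t|$ are all $O_p(1)$. Both assertions follow, as $\sum_t\beta_t^2\le(\sum_t|\beta_t|)^2$.\hfill$\square$\\

\noindent{\bf Proof of Proposition \ref{P1}.}\quad Under $H_0$ the variables $\xi_t=T^{-1/2}\zeta_t$ are independent and centered. They satisfy (\ref{lyap}), because $T^{-1}\sum_t\sigma_\zeta^2(t/T)\to V$ and $\sum_tE|\xi_t|^q\le CT^{1-q/2}$. Lemma \ref{resid} gives $S=M+O_p(T^{-1/2})$, and Lemma \ref{reflect} concludes.\hfill$\square$\\

\noindent{\bf Proof of Proposition \ref{P2}.}\quad Let $\widehat V=T^{-1}\sum_t\hat\zeta_t^2$. By Minkowski's inequality and Lemma \ref{resid}, under either hypothesis,
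\begin{equation}\label{norms}
\widehat V^{1/2}=\Big(T^{-1}\sum_t\zeta_t^2\Big)^{1/2}+o_p(1)=O_p(1),\qquad\sum_t|\hat\zeta_t|^q=O_p(T).
\end{equation}
For the second bound we used $(\sum_t|d_t|^q)^{1/q}\le(\sum_td_t^2)^{1/2}$.

\medskip
(i) The variables $u_t=\min(\zeta_t^2,T^{1/4})$ satisfy $\mathrm{Var}(T^{-1}\sum_tu_t)\le T^{-1/2}$ and $E|\zeta_t^2-u_t|\le CT^{(2-q)/8}$. Hence $T^{-1}\sum_t(\zeta_t^2-E\zeta_t^2)=o_p(1)$, and under $H_0$ we get $\widehat V=V+o_p(1)$ from (\ref{norms}). Given the data, the variables $\xi_t=T^{-1/2}\hat\zeta_t\eta_t^{(b)}$ are independent and centered, and
$$\sum_tE^*\xi_t^2=\widehat V=V+o_p(1),\qquad\sum_tE^*|\xi_t|^q=O_p(T^{1-q/2})=o_p(1).$$
Choose $\kappa_T\to0$ so slowly that the event $\Omega_T$ on which both $o_p(1)$ terms are at most $\kappa_T$ in absolute value has probability tending to one. For any sequence of samples taken from the sets $\Omega_T$, condition (\ref{lyap}) holds under $P^*$, and Lemma \ref{reflect} applies with $M=S^{(b)}$. The L\'evy distance to the law of $\sup_r|L(r)|$ therefore tends to zero uniformly on $\Omega_T$, which proves (i).

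\medskip
(ii) Under $H_1$ the function $m$ is continuous and nonzero on some interval. Hence $\gamma=\int_0^rm(u)\,du\ne0$ for some $r\in(0,1]$. Chebyshev's inequality and Lemma \ref{resid} give $T^{-1}\sum_{t\le Tr}\hat\zeta_t=\gamma+o_p(1)$. So $S\ge|\gamma|\sqrt T/2$ with probability tending to one. On this event, Kolmogorov's inequality under $P^*$ yields
$$E^*p_T^B=P^*(S^{(1)}\ge S)\le\frac{\widehat V}{S^2}\le\frac{4\widehat V}{\gamma^2T}.$$
By (\ref{norms}), $E^*p_T^B\to0$ in probability. Since $0\le p_T^B\le1$, it follows that $Ep_T^B\to0$, whatever the value of $B$. This proves (ii).\hfill$\square$

\section*{References}
\begin{description}
\item[]{\sc Cavaliere, G., Rahbek, A., and Taylor, A.M.R.} (2010) Testing for co-integration in vector autoregressions with non-stationary volatility. \textit{Journal of Econometrics} 158, 7-24.
\item[]{\sc Chatterjee, S.} (2005) A simple invariance theorem. arXiv:math/0508213.
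\item[]{\sc Davidson, J.} (1994) \textit{Stochastic Limit Theory}. Oxford University Press.
\item[]{\sc Denisov, D., and Wachtel, V.} (2026) Fluctuations of discrete-time random walks. arXiv:2602.18081.
\item[]{\sc Erd\H{o}s, P., and Kac, M.} (1946) On certain limit theorems of the theory of probability. \textit{Bulletin of the American Mathematical Society} 52, 292-302.
\item[]{\sc Feller, W.} (1971) \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, second edition. Wiley, New York.
\item[]{\sc Hansen, B.E.} (1992) Convergence to stochastic integrals for dependent heterogeneous processes. \textit{Econometric Theory} 8, 489-500.
\item[]{\sc Heinrichs, F., and Mies, F.} (2026) Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear relationships between non constant variances of economic variables. arXiv:2003.12814.
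\item[]{\sc L\'evy, P.} (1935) Propri\'et\'es asymptotiques des sommes de variables al\'eatoires encha\^{\i}n\'ees. \textit{Bulletin des Sciences Math\'ematiques} 59, 84-96 and 109-128.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2012) Adaptive estimation of vector autoregressive models with time-varying variance: application to testing linear causality in mean. \textit{Journal of Statistical Planning and Inference} 142, 2891-2912.
\item[]{\sc Phillips, P.C.B., and Xu, K.L.} (2006) Inference in autoregression under heteroskedasticity. \textit{Journal of Time Series Analysis} 27, 289-308.
\item[]{\sc Prokhorov, Yu.V.} (1956) Convergence of random processes and limit theorems in probability theory. \textit{Theory of Probability and Its Applications} 1, 157-214.
\item[]{\sc Sensier, M., and van Dijk, D.} (2004) Testing for volatility changes in U.S. macroeconomic time series. \textit{Review of Economics and Statistics} 86, 833-839.
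\item[]{\sc Skorokhod, A.V.} (1965) \textit{Studies in the Theory of Random Processes}. Addison-Wesley, Reading.
\item[]{\sc Teicher, H.} (1973) A classical limit theorem without invariance or reflection. \textit{Annals of Probability} 1, 702-704.
\item[]{\sc Wu, C.F.J.} (1986) Jackknife, bootstrap and other resampling methods in regression analysis. \textit{Annals of Statistics} 14, 1261-1295.
\item[]{\sc Xu, K.L.} (2012) Robustifying multivariate trend tests to nonstationary volatility. \textit{Journal of Econometrics} 169, 147-154.
\end{description}

\end{document}
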